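# A Characterization of the Annotated Digraphs That Represent PD-Induced Relations

Claude

*Autonomous unpublished manuscript*

#### Abstract

An annotated digraph tests a triplet by separation in an undirected graph attached to the ancestral set of the triplet. The attached graphs are arbitrary, subject to two conditions: arcs appear as edges, and an edge can disappear only when a strong component containing children of both its endpoints is added. A linear-algebraic condition is shown to be necessary and sufficient for the represented relation to be induced by a finite probability distribution, zero probabilities allowed. If no edge ever disappears, the condition amounts to contraction and one further rule. If, in addition, each edge is governed by at most one range, it amounts to the graphoid axioms and can be checked in polynomial time. The characterization also shows that the graphoid closure of any sequence of undirected graphs on nested vertex sets is induced by a distribution.

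## 1 Introduction

Paz [10] represents the marginals of a Directed Acyclic Graph (DAG) by annotated graphs, in which edges and vertices are deleted according to the variables that a query mentions. He also observes that annotations reach further than marginalized DAGs. The relation $\{(x;y|\emptyset),(x;y|z)\}$ has an annotated graph and, by an example of Studený, is induced by a Probability Distribution (PD). Yet no DAG with hidden variables represents it. This raises the question studied here: which annotations give PD-induced relations?

For arbitrary relations there is no effective answer. The conjecture of Pearl and Paz [13, 1987] that their axioms are complete was refuted by Studený [17, 1989], [18, 1992]. Li [8, 2023] and Kühne and Yashfe [5, 2022] proved that the implication problem is undecidable. A test for being PD-induced would decide that problem, since there are finitely many relations over a given set of variables.

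Positive answers have been obtained one model at a time: for undirected graphs (UGs) and DAGs by Geiger and Pearl [3, 1990], [4, 1993], for chain graphs by Studený and Bouckaert [20, 1998], and for ancestral graphs by Richardson and Spirtes [14, 2002]. Lauritzen and Sadeghi [7, 2018] and Meek and Sadeghi [9, 2026] treat wider classes of mixed graphs. All these models satisfy the composition property, which annotated graphs need not satisfy. Drton et al. [1, 2024] study a Gaussian DAG model with one added independency.

We answer the question for the Annotated Digraph (AD) model. This is the algorithm of Lauritzen et al. [6, 1990] with moralization replaced by any rule that obeys conditions (A1) and (A2) of Section 2.3. It contains UGs, DAGs, chain graphs, cyclic digraphs under moralization, and the marginals of all of these. The results are as follows.

- An AD represents a PD-induced relation if and only if each of its edges passes an explicit linear test (Theorem 1).
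- For ADs in which no edge ever disappears, contraction and one further rule are necessary and sufficient (Theorem 2). For anchored annotated graphs (Remark 2) with at most one range per edge, the graphoid axioms are necessary and sufficient, and the test is polynomial (Corollary 1).
- The graphoid closure of any sequence of UGs on nested vertex sets is PD-induced (Theorem 3). Paz, Geva and Studený [11, 2000] used annotated graphs to record the graphoid closures of increasing sequences of UGs. To our knowledge it was not known whether those closures are PD-induced.

The distributions we construct have zeros, and this cannot be avoided (Section 4.3). Theorem 1 fails if either (A1) or (A2) is dropped (Section 4.4).

Several tools are borrowed. Working along one connecting path and then taking products follows [3], [4]. Parity distributions appear in Geiger, Paz and Pearl [2, 1991]. The cross-ratio identities of Lemma 2 underlie rules of Spohn [15, 1994] and Studený [19, 2005]. The Möbius inversion in Lemma 3 is modelled on the usual proof of the Hammersley–Clifford theorem.

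## 2 Preliminaries

### 2.1 Definitions and notations

$V$ is a finite set of variables, and juxtaposition denotes union. A *triplet* $t=(X;Y|Z)$ consists of disjoint subsets of $V$ with $X,Y$ nonempty, and $v(t)=XYZ$. Triplets are identified with their symmetric images.

A PD $P$ has finitely many values for each variable and may have zeros. Its marginal on $B$ is $p_B$. The relation $R(P)$ consists of the triplets with $p_{XYZ}\,p_Z=p_{XZ}\,p_{YZ}$. A relation is *PD-induced* if it equals $R(P)$ for some $P$.

A *graphoid* is a relation closed under the following rules.

- Decomposition and weak union: $(X;YW|Z)$ implies $(X;Y|Z)$ and $(X;Y|ZW)$.
- Contraction: $(X;Y|Z)$ and $(X;W|ZY)$ imply $(X;YW|Z)$.
- Intersection: $(X;Y|ZW)$ and $(X;W|ZY)$ imply $(X;YW|Z)$.

Every $R(P)$ is closed under all of these except possibly intersection.

A triplet is *represented* in a UG if $Z$ separates $X$ from $Y$. Two vertex sets *touch* in a UG if they intersect or are joined by an edge.

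Let $D$ be a digraph on $V$ without loops; cycles are allowed. $\mathrm{An}(W)$ and $\mathrm{De}(W)$ are the sets of ancestors and descendants of $W$, both including $W$. A set $A$ is *ancestral* if $A=\mathrm{An}(A)$. The strong components of $D$ are called *blocks*.

A block $C$ inside an ancestral set $A$ is *terminal* in $A$ if no arc leads from $C$ to $A\setminus C$. In that case $A\setminus C$ is ancestral. Every ancestral set is the set of ancestors of its terminal blocks.

### 2.2 Annotated Graph model

An Annotated Graph (AG) in the sense of [10] is a UG $G$ together with a set of elements $(d,r)$. The *domain* $d$ is a pair of vertices, or is empty, and the *range* $r$ is a set of vertices.

To test $t$, one takes every element with $r\cap v(t)=\emptyset$ and deletes the edge $d$ and the vertices of $r$. The triplet is accepted if it is represented in the remaining UG. The Generalized Annotated Graphs (GAGs) of [10] allow more complex conditions for deleting an edge. In both models the test graph can only grow when $v(t)$ grows.

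### 2.3 Annotated Digraph model

**Definition 1** An AD $\mathcal A$ consists of a digraph $D$ and, for each ancestral set $A$, a UG $G_A$ with vertex set $A$, such that:

- **(A1)** If $p\to c$ is an arc, then $pc$ is an edge of $G_{\mathrm{An}(c)}$.
- **(A2)** If $A\subseteq B$ are ancestral and $ab$ is an edge of $G_A$ but not of $G_B$, then some block inside $B\setminus A$ contains a child of $a$ and a child of $b$.

The relation $R(\mathcal A)$ consists of the triplets $t$ represented in $G_{\mathrm{An}(v(t))}$. The AD is *monotone* if $A\subseteq B$ implies $G_A\subseteq G_B$.

Condition (A2) is vacuous for monotone ADs. Every $R(\mathcal A)$ satisfies intersection, because the three triplets in that rule are tested in the same graph.

**Remark 1** Taking $G_A$ to be the moral graph of the subgraph on $A$ turns a DAG, a cyclic digraph or a chain graph into a monotone AD. An undirected edge is read as two opposite arcs. UGs are a special case.

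**Remark 2** Call an AG *anchored* in a digraph $D$ if the following hold:

- every arc of $D$ is an edge of $G$ that is not a domain;
- every range is closed under descendants;
- every set $\mathrm{De}(v)$ is a range.

The test for $t$ then keeps exactly the vertices of $A=\mathrm{An}(v(t))$, and it deletes a domain exactly when one of its ranges misses $A$. So an anchored AG is a monotone AD. The AG that [10] derives from a DAG becomes anchored, with the same relation, when the elements $(\emptyset,\mathrm{De}(v))$ are added. So does the AG of the example in the introduction, with $D$ equal to $x\to z\leftarrow y$.

**Lemma 1** If $\mathcal A$ is a monotone AD and $S\subseteq V$, then the marginal of $R(\mathcal A)$ over $S$ is represented by a monotone AD on $S$.

*Proof:* For distinct $p,c\in S$, draw $p\to c$ if $D$ has a directed path from $p$ to $c$ with interior outside $S$. The new ancestral closure of $W\subseteq S$ is $\mathrm{An}(W)\cap S$. For a new ancestral set $A'$, join $a$ and $b$ if $G_{\mathrm{An}(A')}$ has a path between them with interior outside $S$. This preserves monotonicity, and it preserves separation among subsets of $S$. Condition (A1) holds because, by monotonicity, every arc inside $\mathrm{An}(c)$ is an edge of $G_{\mathrm{An}(c)}$. $\Box$

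## 3 Deriving Distributions from Annotated Digraphs

### 3.1 Bonds and supported edges

**Definition 2** Let $a\ne b$, and let $E$ be an ancestral set containing both.

- $E$ is a *gap* for $ab$ if $ab$ is not an edge of $G_E$.
- $E$ is a *bond* for $ab$ if, in $G_E$, the terminal blocks of $E$ touch one another, and each of them touches $\{a\}$ and touches $\{b\}$.

A set may be both a gap and a bond. If $c$ is a common child of $a$ and $b$, then $\mathrm{An}(c)$ is a bond by (A1). The set $\mathrm{An}(ab)$ is a bond whenever it is not a gap, since each of its terminal blocks contains $a$ or $b$.

**Definition 3** An edge $ab$ of $G_A$ is *supported* if real weights $\lambda_E$ can be given to the bonds $E\subseteq A$ for $ab$ so that the sums $\lambda(B)=\sum_{E\subseteq B}\lambda_E$ satisfy

$$\lambda(A)\neq0,\qquad \lambda(B)=0\ \text{ for every gap } B\subseteq A \text{ for } ab .$$

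If some bond $E\subseteq A$ lies in no gap $B\subseteq A$, then weight 1 on $E$ and 0 elsewhere will do. We then say that the edge is *supported by a single bond*.

Call a terminal block of $E$ *outer* if it contains neither $a$ nor $b$. A block that touches $\{a\}$ also touches the block containing $a$, and likewise for $b$. Hence, if $E$ is not a bond, one of the following holds in $G_E$:

- **(N1)** A terminal block contains one of $a,b$ and does not touch the other.
- **(N2)** An outer block $C$ fails to touch one of $a,b$.
- **(N3)** Two outer blocks $C,C'$ do not touch.

#### 3.1.1 An example

Let $D$ have arcs from each of $a,b$ to each of $c,d$. Let $G_A$ contain an edge for every arc inside $A$. The only other possible edge is $ab$. We include or omit it at will in each of the four sets $ab$, $abc$, $abd$, $abcd$. This gives sixteen ADs.

Edges that come from arcs have no gaps and are supported. For the pair $ab$, the sets $abc$ and $abd$ are bonds, the set $ab$ is a bond unless it is a gap, and $abcd$ is not a bond. So the edge is supported whenever it occurs in one of the three smaller sets.

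Suppose that it occurs in $abcd$. If $abc$ or $abd$ is not a gap, that bond supports it. If both are gaps and $ab$ is not, the weights $1,-1,-1$ on $ab,abc,abd$ support it. If all three are gaps, all weights must vanish. By Theorem 1 below, exactly fifteen of the sixteen relations are PD-induced.

### 3.2 A property of the ADs that represent PD-induced relations

Let $P$ be a PD and let $a,b\in A\subseteq V$. Fix a configuration $x$ of $A$ and alternative values for $a$ and $b$. Let $x^a$, $x^b$, $x^{ab}$ be the configurations obtained by substituting one or both alternatives. Assume $p_A(x)\,p_A(x^{ab})>0$, and for $B\subseteq A$ put

$$\rho(B)=\frac{p_B(x^a)\,p_B(x^b)}{p_B(x)\,p_B(x^{ab})}.$$

**Lemma 2** Let $a,b\in B\subseteq A$, and let $C,C'$ be disjoint nonempty subsets of $B\setminus ab$.

1. If $(a;b|B\setminus ab)\in R(P)$, then $\rho(B)=1$.
2. If $(a;C|B\setminus aC)$ or $(b;C|B\setminus bC)$ is in $R(P)$, then $\rho(B)=\rho(B\setminus C)$.
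3. If $(C;C'|B\setminus CC')\in R(P)$, then $\rho(B)\,\rho(B\setminus CC')=\rho(B\setminus C)\,\rho(B\setminus C')$.
4. If $\rho(B)=0$, then $\rho(B')=0$ whenever $B\subseteq B'\subseteq A$.
5. If $(a;b|A\setminus ab)\notin R(P)$, then $x$ and the alternatives can be chosen so that $\rho(A)\ne1$.

*Proof:* All denominators are positive, and $\rho$ equals 1 on any set that omits $a$ or $b$. Evaluating $p_{XYZ}\,p_Z=p_{XZ}\,p_{YZ}$ at the four configurations gives $\rho(XYZ)\rho(Z)=\rho(XZ)\rho(YZ)$. This proves 1, 2 and 3. Part 4 holds because every extension of a configuration of probability zero has probability zero.

In part 5, for some value of $A\setminus ab$ the table of $p_A$ over the values of $a$ and $b$ has a nonzero $2\times2$ minor. Take the larger of its two products as the denominator. $\Box$

**Lemma 3** If $R(\mathcal A)$ is PD-induced, then every edge of every $G_A$ is supported.

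*Proof:* Let $R(\mathcal A)=R(P)$ and let $ab$ be an edge of $G_A$. Then $(a;b|A\setminus ab)\notin R(P)$, so we may choose $\rho$ with $\rho(A)\ne1$. Every gap $B\subseteq A$ has $\rho(B)=1$.

Let $E\subseteq A$ be an ancestral set containing $a,b$ that is not a bond. Let $B\subseteq E$ be an ancestral set containing $a$, $b$ and the blocks named in the relevant case (N1), (N2) or (N3). These blocks are terminal in $E$, so their vertices have no children in $E\setminus B$. By (A2), every edge of $G_B$ at these blocks is an edge of $G_E$. The failure to touch therefore holds in $G_B$ as well.

A triplet with $v(t)=B$ is tested in $G_B$. So Lemma 2 gives, in the three cases respectively,

$$\rho(B)=1,\qquad \rho(B)=\rho(B\setminus C),\qquad \rho(B)\rho(B\setminus CC')=\rho(B\setminus C)\rho(B\setminus C'). \tag{1}$$

Suppose first that $\rho(A)=0$. Let $E\subseteq A$ be a minimal ancestral set containing $a,b$ with $\rho(E)=0$. Each identity in (1), with $B=E$, contradicts this choice. So $E$ is a bond. By part 4 of Lemma 2 it lies in no gap inside $A$, and the edge is supported.

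Suppose now that $\rho(A)>0$. Then $\rho$ is positive on all subsets of $A$. The ancestral sets between $\mathrm{An}(ab)$ and $A$ form the lattice of order ideals of the blocks in $A\setminus\mathrm{An}(ab)$. The maximal elements of the ideal corresponding to $E$ are the outer blocks of $E$. Define

$$\lambda_E=\sum_{\mathcal S}(-1)^{|\mathcal S|}\log\rho\Big(E\setminus\bigcup\mathcal S\Big),$$

where $\mathcal S$ runs over all sets of outer blocks of $E$. Möbius inversion in a distributive lattice (Stanley [16, Section 3.9]) gives $\sum_{E\subseteq B}\lambda_E=\log\rho(B)$.

If $E$ is not a bond, then by (1) the terms of $\lambda_E$ all vanish, or cancel in pairs, or cancel in fours. So only bonds have nonzero weight. The sums vanish on gaps and not on $A$, as required. $\Box$

### 3.3 Constructing a distribution

#### 3.3.1 Two preparatory lemmas

**Lemma 4** Let $B$ be ancestral and $c\in B$. Then $\mathrm{De}(c)\cap B$ is connected in $G_B$ and touches every parent of $c$.

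*Proof:* Use induction on $|\mathrm{De}(c)|$. Consider any arc $p\to c'$ with $c'\in\mathrm{De}(c)\cap B$. We claim that $G_B$ has a path from $p$ to $c'$ whose vertices other than $p$ lie in $\mathrm{De}(c)\cap B$.

This is clear if $pc'$ is an edge of $G_B$. Otherwise, by (A1) and (A2), some block $F\subseteq B\setminus\mathrm{An}(c')$ contains a child of $p$ and a child of $c'$. Then $\mathrm{De}(F)$ is a proper subset of $\mathrm{De}(c)$, since it omits $c'$. By induction, $\mathrm{De}(F)\cap B$ is connected and touches both $p$ and $c'$. This proves the claim.

The case $c'=c$ gives the assertion about parents. Applying the claim along directed paths that start at $c$ gives connectedness. $\Box$

**Lemma 5** Let $G$ be a UG. Consider finitely many random bits whose joint mass function is a product of nonnegative factors. Suppose that each bit has a nonempty connected set of *holders* among the vertices, and that bits occurring in a common factor have touching holder sets. Let the variable at each vertex be the tuple of the bits it holds. Then every triplet represented in $G$ holds for these variables.

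*Proof:* Let $Z$ separate $X$ from $Y$. Let $X'$ be the union of the components of $G-Z$ that meet $X$, and let $Y'$ be the union of the other components.

Conditioning on $Z$ fixes the bits that have a holder in $Z$. Each remaining bit has all its holders in $X'$ or all its holders in $Y'$. No factor contains bits of both kinds, because $X'$ and $Y'$ do not touch. So the two kinds are conditionally independent, and hence so are $X$ and $Y$. $\Box$

We also need a binary channel with a prescribed cross ratio. Write $[s=s']$ for the indicator of equality. For a real $\lambda$, let $M$ be the $2\times2$ matrix $M(s,s')=e^{-\lambda[s=s']}$. Let $f$ have 1 on the diagonal and $\varepsilon>0$ off it, and put $g=f^{-1}M$. For small $\varepsilon$ the matrix $g$ is positive. Since $\sum_y f(y,s)g(y,s')=M(s,s')$, the formula

$$q_\lambda(y\mid s,s')=e^{\lambda[s=s']}\,f(y,s)\,g(y,s') \tag{2}$$

defines a strictly positive conditional distribution of a bit $y$.

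#### 3.3.2 Procedure P

Input: an AD all of whose edges are supported, and a triplet $t=(X;Y|Z)\notin R(\mathcal A)$.

1. Put $W=v(t)$ and $A=\mathrm{An}(W)$. Choose a shortest path $u_0,\dots,u_m$ in $G_A-Z$ from $X$ to $Y$. Its interior vertices lie outside $W$.
2. For each $i=1,\dots,m$, choose weights $\lambda_{i,E}$ supporting the edge $u_{i-1}u_i$ of $G_A$. Denote their sums by $\lambda_i(B)$.
3. Draw independent uniform bits $s_0,\dots,s_m$, called *signals*.
4. For each $i$ and each bond $E\subseteq A$ for $u_{i-1}u_i$, draw a bit $y_{i,E}$ from $q_{\lambda_{i,E}}(\cdot\mid s_{i-1},s_i)$. Split it into *shares*, one bit for each terminal block of $E$, chosen uniformly subject to summing to $y_{i,E}$ modulo 2. Given the signals, this is done independently for different pairs $(i,E)$.
5. The share belonging to a block $C$ is held by all vertices of $\mathrm{De}(C)$.
6. The signal $s_i$ is held by $u_i$, and by all vertices of $\mathrm{De}(c)$ for each child $c$ of $u_i$ that lies outside $A$.
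7. The variable at each vertex is the tuple of the signals and shares that it holds. Denote the resulting PD by $P_t$.

The weights make the interaction between consecutive signals cancel in the gaps inside $A$. Step 6 takes care of the gaps that are not contained in $A$.

#### 3.3.3 Properties of $P_t$

Let $B$ be ancestral. The signal $s_i$ has a holder in $B$ exactly when $u_i\in B$. A share belonging to $C$ has a holder in $B$ exactly when $C\subseteq B$. So all the shares of $(i,E)$ are held in $B$ exactly when $E\subseteq B$, and in that case $u_{i-1},u_i\in B$.

A proper subset of the shares of $(i,E)$ is uniform, and is independent of the signals and of the shares of other pairs. By (2), the mass function of the bits held in $B$ is therefore proportional to

$$\prod_{i:\ u_{i-1},u_i\in B}\Big(e^{\lambda_i(A\cap B)[s_{i-1}=s_i]}\prod_{E\subseteq A\cap B}f_{i,E}(y_{i,E},s_{i-1})\;g_{i,E}(y_{i,E},s_i)\Big). \tag{3}$$

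Here $E$ runs over bonds for $u_{i-1}u_i$, and $y_{i,E}$ stands for the sum of its shares.

**Lemma 6** For every ancestral set $B$, all triplets represented in $G_B$ belong to $R(P_t)$.

*Proof:* Apply Lemma 5 to $G_B$ and (3), with holder sets restricted to $B$. The holder sets are connected by Lemma 4. Three kinds of pairs of bits occur in a common factor.

*Two shares of $(i,E)$, belonging to blocks $C\ne C'$.* As $E$ is a bond, $G_E$ has an edge between $C$ and $C'$. If this edge is in $G_B$, the holder sets touch. If not, (A2) gives a block of $B$ lying in both $\mathrm{De}(C)$ and $\mathrm{De}(C')$.

*A share of $(i,E)$ belonging to $C$, and the signal of $u\in\{u_{i-1},u_i\}$.* If $u\in C$ there is nothing to prove. Otherwise $G_E$ has an edge from $u$ to $C$. If this edge is not in $G_B$, then (A2) gives a block $F\subseteq B\cap\mathrm{De}(C)$ containing a child of $u$. By Lemma 4, $u$ touches $\mathrm{De}(F)\cap B$, all of whose vertices hold the share.

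*The signals $s_{i-1}$ and $s_i$.* If $\lambda_i(A\cap B)=0$, their common factor is constant and can be dropped. Otherwise $A\cap B$ is not a gap, so $u_{i-1}u_i$ is an edge of $G_{A\cap B}$. If it is not an edge of $G_B$, then by (A2) some block inside $B\setminus A$ contains a child of each endpoint. By step 6 that block holds both signals. $\Box$

**Lemma 7** $t\notin R(P_t)$.

*Proof:* Every block inside $A$ has a descendant in $W$, so every share is held in $W$. The descendants of a vertex outside $A$ are outside $A$. Hence the only signals held in $W$ are $s_0$, held there only by $u_0\in X$, and $s_m$, held there only by $u_m\in Y$.

If $t$ held, weak union applied to the coordinates of $X$ and $Y$ would make $s_0$ and $s_m$ independent given all the shares.

Fix the values of all the shares. By (3) with $B=A$, the conditional mass function of the signals is proportional to $\prod_i N_i(s_{i-1},s_i)$. Here $N_i$ is the matrix $e^{\lambda_i(A)[s=s']}$ multiplied on both sides by positive diagonal matrices. It is nonsingular because $\lambda_i(A)\neq0$.

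The conditional table of $(s_0,s_m)$ is proportional to $N_1\cdots N_m$, which has rank 2. So $s_0$ and $s_m$ are dependent. $\Box$

### 3.4 Main Theorem

**Theorem 1** Let $\mathcal A$ be an AD, so that (A1) and (A2) hold. Then $R(\mathcal A)$ is PD-induced if and only if every edge of every $G_A$ is supported. In that case $R(\mathcal A)$ contains every triplet represented in any $G_B$.

*Proof:* Necessity is Lemma 3.

For sufficiency, take independent copies of the $P_t$, one for each $t\notin R(\mathcal A)$. Let the variable at each vertex be the tuple of its variables in the copies, and call the result $P$. The conditional mutual information of a triplet in $P$ is the sum of its values in the copies. Hence $R(P)=\bigcap_t R(P_t)$.

By Lemma 6, $R(P)$ contains all triplets represented in any $G_B$, and in particular it contains $R(\mathcal A)$. By Lemma 7 it contains no triplet outside $R(\mathcal A)$. $\Box$

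**Remark 3** Suppose that every edge is supported by a single bond. In step 4 we may use only that bond and set $y_{i,E}=s_{i-1}+s_i \pmod 2$. Each edge then contributes one factor, containing its shares and both signals. The three cases in the proof of Lemma 6 cover all pairs in this factor. Lemma 7 also holds, since the shares determine $s_0+s_m$ and leave $s_0$ uniform.

So $P$ can be taken uniform on a binary linear code. For such a PD, the independencies are exactly the embedded multivalued dependencies of its support. The PD-induced relations of Theorems 2 and 3 below are therefore induced by finite relational databases as well.

## 4 Extensions and Final Comments

### 4.1 Monotone annotations

Consider the following rule (see [15], [19]), in which $a$ and $b$ are single variables:

$$(a;b|Z),\quad (a;b|ZC),\quad (a;b|ZC'),\quad (C;C'|Zab)\quad\Longrightarrow\quad (a;b|ZCC'). \tag{S}$$

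It holds in every PD, by parts 1, 3 and 5 of Lemma 2.

**Theorem 2** For a monotone AD $\mathcal A$ the following are equivalent.

1. $R(\mathcal A)$ is PD-induced.
2. $R(\mathcal A)$ is closed under contraction and (S).
3. For every pair $ab$, each minimal ancestral set $E$ such that $ab$ is an edge of $G_E$ is a bond for $ab$.

*Proof:* Both rules hold in every PD, so 1 implies 2.

Assume 2, and let $E$ be minimal with $ab$ an edge of $G_E$. Case (N1) is excluded by that edge.

In case (N2), say $C$ does not touch $a$. Then $(a;C|E\setminus aC)\in R(\mathcal A)$. By minimality, $(a;b|E\setminus abC)\in R(\mathcal A)$. Contraction gives $(a;bC|E\setminus abC)$. This triplet is tested in $G_E$, where it contradicts the edge $ab$.

In case (N3), put $Z=E\setminus abCC'$. The first three premises of (S) hold by minimality, and the fourth holds in $G_E$. The conclusion again contradicts the edge $ab$. So $E$ is a bond, and 2 implies 3.

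Assume 3, and let $ab$ be an edge of $G_A$. Choose a minimal ancestral $E\subseteq A$ with $ab$ an edge of $G_E$. It is a bond, and by monotonicity it lies in no gap. Theorem 1 now gives 1. $\Box$

For the models of Remark 1, a minimal set is either $\mathrm{An}(ab)$ or the set of ancestors of one block containing children of both $a$ and $b$. Condition 3 is then immediate, and we recover the existence of a PD for each UG, DAG and chain graph.

The theorem also covers relations without composition. For instance, take three variables and no arcs, with $G_V$ complete and all other $G_A$ edgeless. This AD represents pairwise independence without joint independence.

**Corollary 1** Let an AG be anchored in a given digraph, and suppose that no edge is the domain of two elements. Then its relation is PD-induced if and only if it is a graphoid. This can be decided in polynomial time.

*Proof:* A PD-induced AD relation is a graphoid, since it satisfies intersection.

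Conversely, each minimal set in condition 3 is $\mathrm{An}(ab)$, or is $\mathrm{An}(abc)$ for a vertex $c$ in the range of $ab$. It has at most one outer block, so (N3) cannot occur. The proof of Theorem 2 then uses contraction only.

There are $O(|V|^3)$ candidate sets. Minimality and the bond property can be checked for each of them in polynomial time. $\Box$

### 4.2 Undirected graphs on nested vertex sets

We use two classical facts about a graphoid $\Gamma$.

- **(F1)** Let $G$ be a UG on $A\subseteq V$. If $(a;b|A\setminus ab)\in\Gamma$ for every non-edge $ab$, then $\Gamma$ contains all triplets represented in $G$ (Pearl and Paz [13]; see Pearl [12, 1988, Ch. 3]).
- **(F2)** Let $D$ be a DAG with a fixed topological order. If $\Gamma$ says that each vertex is independent of its other predecessors given its parents, then $\Gamma$ contains all d-separations of $D$ (Verma and Pearl [21, 1990]).

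We also use the following observation.

- **(F3)** Let $a,b\in A$ and $c\notin A$, with $(a;c|A\setminus a)\in\Gamma$. Then $(a;b|A\setminus ab)\in\Gamma$ if and only if $(a;b|Ac\setminus ab)\in\Gamma$.

Indeed, either triplet yields $(a;bc|A\setminus ab)$, by contraction or by intersection, and this triplet yields both.

**Theorem 3** Let $H_1,\dots,H_k$ be arbitrary UGs on vertex sets $N_1\subseteq\dots\subseteq N_k=V$. Let $\Gamma$ be the smallest graphoid containing every triplet represented in some $H_l$. Then $\Gamma$ is PD-induced, and membership in $\Gamma$ can be decided in polynomial time.

*Proof:* Number the variables $1,\dots,n$ so that each $N_l$ is an initial segment $[i]=\{1,\dots,i\}$.

*Step 1: a consistent sequence.* Start with the complete graph $J_i$ on each $[i]$, and delete the non-edges of every $H_l$ with $N_l=[i]$. Then repeat the following as long as possible. If $a,b<i$ are not both adjacent to $i$ in $J_i$, and $ab$ is an edge of exactly one of $J_{i-1}$ and $J_i$, delete that edge.

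There are at most $n^3$ deletions. By (F3), every non-edge $ab$ of $J_i$ satisfies $(a;b|[i]\setminus ab)\in\Gamma$ throughout.

*Step 2: the AD.* Let $D$ be the DAG in which the parents of $i$ are its neighbors in the final $J_i$. Let $K_{ab}$ be the set of common children of $a$ and $b$. By Step 1, $J_{i-1}$ and $J_i$ agree on a pair $a,b<i$ unless $i\in K_{ab}$.

For an ancestral set $A$ containing $a$ and $b$, omit $ab$ from $G_A$ exactly when there is $j\ge\max(a,b)$ such that

$$ab\text{ is not an edge of }J_j\quad\text{and}\quad A\cap K_{ab}=[j]\cap K_{ab}. \tag{4}$$

The status of $ab$ depends only on $A\cap K_{ab}$, which gives (A2). Also $G_{[j]}=J_j$. For an arc $p\to c$, neither $\mathrm{An}(c)$ nor $[c]$ meets $K_{pc}$, and $pc$ is an edge of $J_c$. This gives (A1). Denote this AD by $\mathcal A$.

*Step 3: $R(\mathcal A)$ is PD-induced and contains $\Gamma$.* Let $ab$ be an edge of $G_A$. If $A\cap K_{ab}$ is empty, there are no gaps inside $A$, and the bond $\mathrm{An}(ab)$ supports the edge.

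Otherwise let $c=\max(A\cap K_{ab})$. A gap $B\subseteq A$ meets $K_{ab}$ in an initial segment of $K_{ab}$. If $B$ contained $c$, this segment would equal $A\cap K_{ab}$, and $A$ would be a gap too. So the bond $\mathrm{An}(c)$ lies in no gap inside $A$ and supports the edge.

By Theorem 1, $R(\mathcal A)$ is PD-induced, and hence is a graphoid. It contains all triplets represented in the $J_j$, and so all triplets represented in the $H_l$. Thus $\Gamma\subseteq R(\mathcal A)$.

*Step 4: $R(\mathcal A)\subseteq\Gamma$.* By (F1) applied to the $J_i$, and then (F2), $\Gamma$ contains the d-separations of $D$.

Let $B$ and $Bc$ be ancestral, with $a,b\in B$ and $c\notin B\cup K_{ab}$. One of $a,b$, say $a$, is not a parent of $c$. Then $(a;c|B\setminus a)$ is a d-separation. By (F3), $(a;b|B\setminus ab)$ is in $\Gamma$ exactly when $(a;b|Bc\setminus ab)$ is.

Now let $A$ and $j$ satisfy (4). Both $A$ and $[j]$ are reached from the ancestral set $A\cap[j]$ by adding vertices in increasing order, and none of the added vertices is in $K_{ab}$. Since $(a;b|[j]\setminus ab)\in\Gamma$, we get $(a;b|A\setminus ab)\in\Gamma$. By (F1), all triplets represented in $G_A$ are in $\Gamma$.

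Hence $\Gamma=R(\mathcal A)$. For a given $t$, the graph $G_{\mathrm{An}(v(t))}$ is computed from (4) in polynomial time. $\Box$

### 4.3 An example (continued)

Two of the ADs of Section 3.1.1 show the limits of smaller classes.

*Zeros are needed.* Let the edge $ab$ occur only in $G_{abd}$. By (4), this relation is the graphoid closure of three nested UGs: the edgeless graph on $ab$, the path $a-c-b$, and the cycle $a-c-b-d-a$. It is PD-induced and omits $(a;b|d)$.

In a strictly positive PD satisfying these three UGs, Lemma 2 gives

$$\rho(abd)=\rho(abcd)\,\rho(ab)/\rho(abc)=1$$

for every choice of values. So $(a;b|d)$ holds; this is the rule of Spohn [15]. No strictly positive PD induces the relation.

*GAGs do not represent all PD-induced graphoids.* Let the edge $ab$ occur only in $G_{ab}$. The relation is a PD-induced graphoid. It contains $(a;b|c)$, $(a;b|d)$ and $(c;d|ab)$, and it omits $(a;b|\emptyset)$.

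Suppose that it were represented by a model whose test graph grows with $v(t)$, possibly with hidden vertices. The test graph for $\{a,b\}$ has a path from $a$ to $b$, and this path survives in all larger test graphs. It must therefore pass through both $c$ and $d$. Its segment between $c$ and $d$ contradicts $(c;d|ab)$. So no AG or GAG of [10], and no marginal of one, represents this relation.

### 4.4 Neither condition can be dropped

The identities below are due to Studený [18], [19], and can be checked by expanding into entropies.

*Condition (A1).* Take the AG on the cycle $a-c-b-d-a$ with elements $(ac,\{b,d\})$ and $(bd,\{a,c\})$. It represents the graphoid

$$\{(a;c|\emptyset),\ (b;d|\emptyset),\ (a;b|cd),\ (c;d|ab)\}.$$

Over the digraph with the two cycles $a\rightleftarrows c$ and $b\rightleftarrows d$, it satisfies (A2), and every edge is supported by the bond $V$. But

$$I(a;b|cd)+I(c;d|ab)+I(a;c)+I(b;d)=I(a;c|bd)+I(b;d|ac)+I(a;b)+I(c;d),$$

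so every PD satisfying the four triplets also satisfies $(a;b|\emptyset)$. The relation is not PD-induced. The same example shows that Corollary 1 fails without anchoring.

*Condition (A2).* Take four variables and no arcs. Let every $G_A$ be complete, except that $ab$, $ac$, $ad$ are missing from $G_{abc}$, $G_{acd}$, $G_{abd}$ respectively. The edges of $G_V$ are supported by the bond $V$. Every other edge is supported by the pair of its endpoints. The relation is $\{(a;b|c),(a;c|d),(a;d|b)\}$, and it is not PD-induced because

$$I(a;b|c)+I(a;c|d)+I(a;d|b)=I(a;c|b)+I(a;d|c)+I(a;b|d).$$

### 4.5 Complexity considerations and open questions

Theorem 1 gives a decision procedure that is polynomial in the size of the full list of graphs $G_A$. That list may be exponential in $|V|$. We have shown polynomial bounds in terms of a compact description only in Corollary 1 and Theorem 3.

Two questions are not settled here. One is to characterize the ADs whose relations are induced by strictly positive distributions. The other is whether it is decidable that an arbitrary AG or GAG, with no anchoring digraph, represents a PD-induced relation.
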